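\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,fullpage,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\TV}{\mathcal{D}_{TV}}
\newcommand{\eps}{\epsilon}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}

\begin{document}
\title{The Simulation Complexity of PAC Privacy with Input-Independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PAC Privacy protects a black-box computation by simulating it and fitting additive noise to the simulated outputs. We study how many simulations a $d$-dimensional release needs, when the noise is independent of the secret and otherwise arbitrary. The answer depends on how the adversary's advantage is measured.

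For mutual information at most $v\in[e^{-d},1]$ and bounded outputs, $\Theta(d^2/v)$ simulations are necessary and sufficient, in the worst case, to match the known-covariance noise of Xiao and Devadas up to a large constant factor and a small fixed additive term. No eigenvalue gap is needed. For a small total-variation advantage $\eps$, the worst-case complexity falls to $\Theta(d/\eps)$. With that many simulations we match the best noise of any shape on every output distribution, up to constant factors in magnitude and advantage. For smaller budgets, one algorithm with $O(m/\eps)$ simulations matches, in the same sense, every $m$-simulation method, even one that knows the distribution up to a rotation. For $\chi^2$ advantage, noise below one sixteenth of the output radius requires $2^{\Omega(d)}$ simulations. These rates are for fixed confidence and large $d$.
\end{abstract}

\section{Introduction}

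Let a secret $X$ be processed by a deterministic mechanism $\M$, and suppose that $\M(X)+B\in\R^d$ is published, where $B$ is noise. In the PAC Privacy framework of Xiao and Devadas \cite{XD}, an analyst chooses the law of $B$ by running $\M$ on fresh draws of the secret. If the covariance $\Sigma$ of $\M(X)$ is known, then Gaussian noise of magnitude
\begin{equation}\label{eq:benchmark}
\E\|B\|_2\le \frac{T}{\sqrt{2v}},\qquad T=\Tr\Sigma^{1/2},
\end{equation}
keeps the mutual information below $v$ \cite[Theorem 3]{XD}. With $v=2\eps^2$, no attack gains more than $\eps$ in success probability. The quantity $T$ can stay bounded as $d$ grows, which is a main attraction of the framework.

The analyst, however, has only simulations. Two questions about them are left open in \cite[Section 4]{XD}.
\begin{enumerate}[label=(\alph*)]
\item \textbf{The Cost of Anisotropic Noise}: Algorithm 1 of \cite{XD} approaches (\ref{eq:benchmark}) only under an eigenvalue gap. For unit radius and constant $v$, its analysis needs $\Omega(d^5)$ simulations to certify $O(1)$ noise.\footnote{Both branches of that algorithm return a covariance of trace $\Omega(d^2c)$, where $c$ is its safety parameter. Theorem 4 of \cite{XD} requires $c=\Omega(\sqrt{d/m})$ with $m$ simulations.} How far can this be improved?
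\item \textbf{Simulations versus Noise}: Algorithm 2 of \cite{XD} uses a number of simulations independent of $d$, but its noise grows as $\sqrt d$. What is possible between these extremes?
\end{enumerate}

We answer both with algorithms and with lower bounds given by explicit attacks. The rates below are for fixed confidence and large $d$.
\begin{enumerate}
\item \textbf{Mutual Information Has Quadratic Complexity}: For bounded outputs and $e^{-d}\le v\le1$, reaching (\ref{eq:benchmark}) up to a large constant factor and a small fixed additive term takes $\Theta(d^2/v)$ simulations in the worst case. Allowing $K$ times more noise reduces this to $d^2/(K^2v)+d/v$, and this whole curve is tight up to a factor $O(\log^2d)$ (Theorems \ref{thm:klup} and \ref{thm:kllow}).
\item \textbf{Success Probability Has Linear Complexity}: Going through mutual information therefore costs $\Theta(d^2/\eps^2)$ simulations for advantage $\eps$. Controlling the advantage directly costs $\Theta(d/\eps)$ for small $\eps$. Our algorithm assumes nothing about the outputs, and competes with the best noise law for the given distribution, up to constant factors in magnitude and advantage (Corollary \ref{cor:linear}).
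\item \textbf{A Tradeoff for Every Instance}: For each output distribution and each $m$, we identify a noise level that no $m$-simulation method can beat on all rotations of the distribution. One algorithm attains that level with $O(m/\eps)$ simulations, again up to constants in magnitude and advantage (Theorems \ref{thm:tvlow} and \ref{thm:tvup}).
\item \textbf{An Exponential Barrier}: Certifying a constant $\chi^2$ advantage with noise below one sixteenth of the output radius takes $2^{\Omega(d)}$ simulations, even when the mechanism is in fact constant (Theorem \ref{thm:chi}).
\end{enumerate}

The lower bounds concern the model of Algorithms 1 and 2 in \cite{XD}: the analyst sees i.i.d.\ outputs and then fixes a noise law, independently of the real secret. They do not cover clipping or secret-dependent perturbation. Some restriction is needed, because publishing a simulated output in place of the real one leaks nothing.

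\medskip\noindent\textbf{Paper Organization}: Section \ref{sec:model} defines the model and Section \ref{sec:found} gives three tools. Section \ref{sec:tv} treats total variation. Section \ref{sec:kl} treats mutual information and $\chi^2$. Earlier work is discussed in Section \ref{sec:related} and the remaining gaps in Section \ref{sec:conc}. Proofs are in the appendix.

\section{Noise Calibration}\label{sec:model}

Let $P$ be the law of $Y=\M(X)$, and let $T(P)$ be the trace of the square root of its covariance. The noise $B\sim Q$ is independent of $X$ and need not be Gaussian or centered. Its \emph{magnitude} is $|Q|=\E\|B\|_2$. In particular, $|\mathcal N(0,S)|\le\sqrt{\Tr S}$. Logarithms are natural.

As in \cite{XD}, an attack is described by a binary criterion $\rho$. A possibly randomized adversary knows the law of $X$, the mechanism and $Q$. It sees $Y+B$, returns $\tilde X$, and succeeds if $\rho(\tilde X,X)=1$. Write $\alpha$ for its success probability and $\beta=\sup_{\tilde x}\Pr(\rho(\tilde x,X)=1)$ for the prior success probability.

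\begin{Def}[Advantage]
For an $f$-divergence $\mathcal D_f$, let $\Adv_f(P,Q)$ be the supremum of $\mathcal D_f(\mathrm{Ber}(\alpha)\|\mathrm{Ber}(\beta))$ over all $(X,\M)$ with $\M(X)\sim P$, all criteria, and all adversaries with $\alpha\ge\beta$.
\end{Def}

Thus $\Adv_{TV}$ is the largest gain $\alpha-\beta$. Theorem 1 of \cite{XD} gives
\begin{equation}\label{eq:fano}
\Adv_{KL}(P,Q)\le\MI(Y;Y+B),\qquad
\Adv_{TV}(P,Q)\le\TV(\mathsf P_{Y,Y+B}\|\mathsf P_Y\otimes\mathsf P_{Y+B}).
\end{equation}

\begin{Def}[Calibrator]
An $m$-simulation calibrator is a randomized map from $m$ i.i.d.\ samples of $P$ to a noise law $Q$. It is $(f,u,\gamma)$-sound on a class of distributions if $\Pr(\Adv_f(P,Q)\le u)\ge1-\gamma$ for every $P$ in the class.
\end{Def}

We place no limit on a calibrator's running time. Our privacy guarantees extend to randomized mechanisms by counting the seed as part of $X$.

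Throughout, a \emph{difference} is $\xi=Y-Y'$ for independent $Y,Y'\sim P$. Drawing one costs two simulations. For $S\succeq0$ we write $\|x\|_S=\sqrt{x^TS^{-1}x}$, with the inverse taken on the range of $S$ and $\|x\|_S=\infty$ outside it. Equivalently, $\|x\|_S=\sup\{\langle\theta,x\rangle:\theta^TS\theta\le1\}$. The projections onto a subspace $V$ and its complement are $\Pi_V$ and $\Pi_V^\perp$.

\section{Foundation of Calibration}\label{sec:found}

We first reduce the choice of an arbitrary noise law to the choice of a matrix. Define
\[
\psi(s)=\frac{s}{1+s},\qquad \psi(\infty)=1,\qquad L_P(S)=\E\,\psi(\|\xi\|_S).
\]

\begin{Lem}[Reduction to Matrices]\label{lem:matrix}
Let $P$ be any distribution on $\R^d$.
\begin{enumerate}[label=(\roman*)]
\item For every $S\succeq0$, $\Adv_{TV}(P,\mathcal N(0,S))\le2L_P(S)$.
\item If $|Q|\le R$ with $R>0$, then some $S\succ0$ has $\Tr S\le2R^2$ and $L_P(S)\le8\,\Adv_{TV}(P,Q)$.
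\end{enumerate}
\end{Lem}

The matrix has about $d^2/2$ free parameters. The next lemma, which is the main step in our total-variation algorithm, shows that it can nevertheless be learned with excess loss $d/(n+1)$ from $n$ samples.

\begin{Lem}[Learning the Matrix]\label{lem:learn}
Let $\zeta,\zeta_1,\dots,\zeta_n$ be i.i.d.\ from any distribution on $\R^k$, and let $\mu,\lambda>0$. The function
\begin{equation}\label{eq:objective}
S\mapsto\frac1{n+1}\sum_{i=1}^n\psi(\|\zeta_i\|_S)+\mu\Tr(S+\lambda^2S^{-1})
\end{equation}
has a unique minimizer $\hat S\succ0$. For every fixed $S\succ0$,
\[
\E\big[\psi(\|\zeta\|_{\hat S})+\mu\Tr\hat S\big]\le\E\,\psi(\|\zeta\|_S)+\mu\Tr(S+\lambda^2S^{-1})+\frac{k}{n+1}.
\]
\end{Lem}

The minimizer is the square root of a reweighted, regularized empirical covariance, so it is a robust form of the noise behind (\ref{eq:benchmark}). For this $\psi$, the reweighting is a contraction with factor $3/4$. That gives an iterative way to compute $\hat S$, and it bounds the effect of deleting a sample by that sample's leverage.

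Finally, high confidence comes from tuning one scalar on fresh simulations, as in \cite{Bates}.

\begin{Lem}[Validation]\label{lem:valid}
For $a\ge0$, let $f_a(\xi)\in[0,b]$ be continuous and non-increasing in $a$, with limit $0$ as $a\to\infty$. Put $\bar f(a)=\E f_a(\xi)$. Draw at least $8b\log(1/\gamma)/u$ differences, and let $\hat a$ be the least $a$ at which the empirical mean of $f_a$ is at most $u/2$. Then
\[
\Pr(\bar f(\hat a)>u)\le\gamma,\qquad \Pr(\hat a>a)\le2\bar f(a)/u\quad\text{for every }a\ge0.
\]
\end{Lem}

\begin{proof}
See Appendix \ref{app:found} for all three lemmas.
\end{proof}

\section{Automatic Control of Success Probability}\label{sec:tv}

\subsection{A Lower Bound for Every Instance}

Let $V_m$ be the span of $m$ independent samples from $P$. When the orientation of $P$ is unknown, all directions orthogonal to $V_m$ look alike. This suggests the following benchmark.

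\begin{Def}[Restricted Noise Level]
For a subspace $V$, let $R_V(P,\eps)$ be the infimum of $\sqrt{\Tr S}$ over matrices $S=S_0\oplus\lambda I\succeq0$ on $V\oplus V^\perp$ with $L_P(S)\le\eps$.
\end{Def}

\begin{Thm}\label{thm:tvlow}
Fix a distribution $P$ on $\R^d$, numbers $\eps,R>0$, and an $m$-simulation calibrator, which may be designed for $P$. Suppose that for every orthogonal matrix $U$, the calibrator run on the rotated law $UP$ returns, with probability at least $q$, a law $Q$ with $\Adv_{TV}(UP,Q)\le\eps$ and $|Q|\le R$. Then
\[
\Pr\big(R_{V_m}(P,90\eps)\le\sqrt3\,R\big)\ge q-0.1.
\]
\end{Thm}
\begin{proof}
See Appendix \ref{app:tvlow}.
\end{proof}

\subsection{A Matching Calibrator}

\begin{algorithm}[ht]
\caption{Noise Calibration for Total-Variation Advantage}\label{alg:tv}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an integer $m\ge1$ and $\eps,\gamma\in(0,1)$. Set $\eps_0=\eps/500$ and $n=\lceil m/\eps_0\rceil$.
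\STATE Let $V$ be the span of $m$ simulated outputs, and let $d'=d-\dim V$.
\STATE Draw differences $\xi_1,\dots,\xi_n$.
\STATE For $R>0$, let $\hat S_R$ minimize (\ref{eq:objective}) on $V$, with $\zeta_i=\Pi_V\xi_i$, $\mu=\eps_0/R^2$ and $\lambda=R^2/d$. Set $S(R)=\hat S_R\oplus(R^2/d')I$, omitting any empty block, and set $S(0)=0$.
\STATE Draw $\lceil16\log(1/\gamma)/\eps\rceil$ new differences. Let $\hat R$ be the least $R$ at which their mean of $\psi(\|\xi\|_{S(R)})$ is at most $\eps/4$.
\STATE \textbf{Output:} $Q=\mathcal N(0,S(\hat R))$.
\end{algorithmic}
\end{algorithm}

\begin{Thm}\label{thm:tvup}
Algorithm \ref{alg:tv} uses $O((m+\log(1/\gamma))/\eps)$ simulations and is $(TV,\eps,\gamma)$-sound on all distributions on $\R^d$. Conditionally on $V$, with probability at least $0.9$,
\[
|Q|\le11\,R_V(P,\eps/500).
\]
The same holds if we take $m=d$ and replace line 2 by $V=\R^d$.
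\end{Thm}
\begin{proof}
See Appendix \ref{app:tvup}.
\end{proof}

The two theorems combine as follows. Suppose some $m$-simulation calibrator achieves advantage $\eps/45000$ and magnitude $R$ on each rotation of $P$ with probability $q$. Then Algorithm \ref{alg:tv}, which is told nothing about $P$, has magnitude at most $20R$ with probability at least $q-0.2$. We have not optimized these constants.

\begin{Ex}[Gaussian Outputs]\upshape
Let $P=\mathcal N(0,\Sigma)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and let $\eps$ be below a small absolute constant. Put
\[
\Phi_m=\sum_{j\le m}\sqrt{\lambda_j}+\Big((d-m)\sum_{j>m}\lambda_j\Big)^{1/2}.
\]
For $2\le m\le d$ and fixed confidence, $m$ simulations force magnitude $\Omega(\Phi_m/\eps)$ on some rotation of $P$, while $O(m/\eps)$ simulations attain $O(\Phi_m/\eps)$.

To see this, note that $L_P(S)=\Theta(\min\{1,\sqrt{\Tr\Sigma S^{-1}}\})$ by the Jensen and Paley--Zygmund inequalities. Minimizing the trace by Cauchy--Schwarz gives
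\[
\eps R_V(P,\eps)=\Theta\Big(\Tr(\Pi_V\Sigma\Pi_V)^{1/2}+\sqrt{(d-\dim V)\Tr\Pi_V^\perp\Sigma}\Big).
\]
When $\dim V=m$, the sum is at least its unrestricted value $T(P)$, and it is at least the second term of $\Phi_m$. So it is at least $\Phi_m/2$. For $V=V_{2m+1}$, its first term is at most $T(P)\le\Phi_m$. Its second term has mean at most $\sqrt2\,\Phi_m$, because $\E\sqrt{\Tr\Pi_V^\perp\Sigma}\le(2\sum_{j>m}\lambda_j)^{1/2}$ by \cite[Theorem 10.5]{HMT}.

The endpoints $\Phi_0=\sqrt{d\Tr\Sigma}$ and $\Phi_d=T(P)$ are the isotropic and anisotropic noise levels of \cite{XD}. If $\lambda_j=j^{-2s}$ with $s>1$ and $\eps$ fixed, noise of magnitude $O(1)$ takes $\Theta(d^{1/(2s-1)})$ simulations.
\end{Ex}

Let $R^*(P,\eps)=\inf\{|Q|:\Adv_{TV}(P,Q)\le\eps\}$ be the least noise available to an analyst who knows $P$.

\begin{Cor}\label{cor:linear}
There is a calibrator with $O((d+\log(1/\gamma))/\eps)$ simulations that is $(TV,\eps,\gamma)$-sound on all distributions and, for every $P$, has $|Q|\le16R^*(P,\eps/4000)$ with probability at least $0.9$.

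Conversely, let $K\ge1$, $d\ge10^7K^4$, $\eps\le1/1200$ and $\gamma\le1/10$. Suppose a calibrator is $(TV,\eps,\gamma)$-sound on distributions in the unit ball, and has $|Q|\le KR^*(P,\eps/K)$ with probability at least $2/3$ on each of them. Then it uses $\Omega(d/(K^4\eps))$ simulations.
\end{Cor}
\begin{proof}
See Appendix \ref{app:tvup}.
\end{proof}

By (\ref{eq:benchmark}) and Pinsker's inequality, $R^*(P,\eps)\le T(P)/(2\eps)$. The calibrator therefore also recovers the known-covariance noise level, up to a constant factor.

\section{Automatic Control of Mutual Information}\label{sec:kl}

In this section, as in \cite{XD}, the outputs satisfy $\|Y\|_2\le r$. Write $\mathcal P_r$ for this class of distributions.

\subsection{Calibration without an Eigenvalue Gap}

We charge a difference $\xi$ the amount $g(\|\xi\|_S^2)$, where
\[
g(t)=d\log(1+t/d).
\]
This charge is linear for ordinary outputs and logarithmic for outputs that the simulations did not anticipate.

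\begin{algorithm}[ht]
\caption{Noise Calibration for Mutual Information}\label{alg:kl}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an integer $n\ge1$, radius $r$, budget $v$, $\gamma\in(0,1)$ and $\eta\in(0,1/2]$.
\STATE Draw differences $\xi_1,\dots,\xi_n$ and set $A=\sum_i\xi_i\xi_i^T$.
\STATE For $a\ge0$, set $S(a)=aA^{1/2}+(da^2+\eta^2r^2/d)I$.
\STATE Draw $\lceil48d\log(1+4/\eta^2)\log(1/\gamma)/v\rceil$ new differences. Let $\hat a$ be the least $a$ at which their mean of $g(\|\xi\|_{S(a)}^2)$ is at most $v/12$.
\STATE \textbf{Output:} $Q=\mathcal N(0,S(\hat a))$.
\end{algorithmic}
\end{algorithm}

\begin{Thm}\label{thm:klup}
Let $P\in\mathcal P_r$ and $v\ge e^{-d}$. With probability at least $1-\gamma$, the output of Algorithm \ref{alg:kl} satisfies $\MI(Y;Y+B)\le v$. With probability at least $0.9$,
\[
|Q|\le\Big(120+\frac{500\,d}{\sqrt{nv}}\Big)\frac{T(P)}{\sqrt v}+\eta r.
\]
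\end{Thm}
\begin{proof}
See Appendix \ref{app:klup}.
\end{proof}

\subsection{The Quadratic Lower Bound}

Say that a calibrator has \emph{overhead $(K,\eta)$} if, for every $P\in\mathcal P_r$, it returns $|Q|\le KT(P)/\sqrt v+\eta r$ with probability at least $2/3$.

\begin{Thm}\label{thm:kllow}
There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $0<v\le1$, $K\ge1$, $0<\eta\le1/32$ and $0<\gamma\le1/10$. Every $m$-simulation calibrator that is $(KL,v,\gamma)$-sound on $\mathcal P_r$ and has overhead $(K,\eta)$ satisfies
\[
m\ge\frac cv\Big(\frac{d^2}{K^2\min\{K^2,\log^2d\}}+d\log\frac1\eta\log\frac1\gamma\Big).
\]
\end{Thm}
\begin{proof}
See Appendix \ref{app:kllow}.
\end{proof}

By (\ref{eq:fano}), the theorem applies to any calibrator that certifies mutual information. It is stated for the KL advantage itself, so a sharper conversion from information to attack success would not avoid it.

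For constant $K$, the hard mechanism returns $0$ except with probability $p=\Theta(v/d)$, when it returns a random unit vector in an unknown subspace of dimension $\Theta(d)$. An unprotected occurrence reveals $\Theta(d)$ nats, so this rare event can use up the whole budget. Locating the subspace takes $\Theta(d)$ occurrences, and hence $\Theta(d/p)$ simulations.

Taking $n=\lceil10^6d^2/(K^2v)\rceil$ in Theorem \ref{thm:klup} gives the following.

\begin{Cor}
In the range of Theorem \ref{thm:kllow}, assume also that $v\ge e^{-d}$ and $K\ge240$. The least number of simulations for a sound calibrator with overhead $(K,\eta)$ is
\[
\frac1v\Big(\frac{d^2}{K^2}+d\log\frac1\eta\log\frac1\gamma\Big),
\]
up to a constant factor when $K$ is fixed, and up to a factor $O(\log^2d)$ uniformly in $K$.
\end{Cor}

The definitions in \cite{XD} allow any $f$-divergence. Giving more weight to rare reconstructions can make simulation infeasible.

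\begin{Thm}\label{thm:chi}
Let $d\ge6$, $m\ge1$, $v>0$, $0<\eta\le1/16$ and $\gamma\le1/10$. Suppose an $m$-simulation calibrator is $(\chi^2,v,\gamma)$-sound on $\mathcal P_r$, and returns $|Q|\le\eta r$ with probability at least $2/3$ when $\M\equiv0$. Then $m\ge(8\eta)^{1-d}/(64v)$.
\end{Thm}
\begin{proof}
See Appendix \ref{app:kllow}.
\end{proof}

\section{Related Works}\label{sec:related}

\subsection{PAC Privacy}

The closest work is \cite{XD}, which supplies the framework, the benchmark (\ref{eq:benchmark}) and the first finite-sample guarantees. Sridhar, Xiao and Devadas \cite{SXD} give a more practical anisotropic calibration and use convergence of the empirical variances as a stopping rule. Recent systems restrict the secret to a short list of datasets, so that the covariance can be computed exactly \cite{ZSD,SIMD}. Their guarantee is for that restricted prior. Zhang and Vorobeychik \cite{ZV} study the slack in the Gaussian bound on mutual information and optimize over more general noise laws. We know of no earlier lower bound on the number of simulations needed for a given noise level, and of no earlier calibrator that competes with all independent noise on every distribution from $O(d/\eps)$ samples.

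\subsection{Other Related Results and Techniques}

\noindent\textbf{Optimality of Gaussian Noise}: Nikolov and Tang \cite{NT} show that suitably shaped Gaussian noise is nearly optimal for unbiased mean estimation under differential privacy. Lemma \ref{lem:matrix} similarly passes from one-dimensional lower bounds to a matrix. Its uniform-smoothing step is a standard device for concentration functions \cite{BC}.

\medskip\noindent\textbf{Learning Ellipsoids}: Gao, Shan, Srinivas and Vijayaraghavan \cite{GSSV} learn confidence ellipsoids of small volume for arbitrary distributions, with sampling error $O(\sqrt{d^2/n})$ from uniform convergence. Our objective is the trace, and our loss is smooth. The minimizer of (\ref{eq:objective}) is a regularized scatter M-estimator in the tradition of \cite{Maronna,OT}. Contraction arguments for related matrix equations appear in \cite{SH,CP}, and leave-one-out analysis through leverage appears in \cite{FW}. Lemma \ref{lem:learn} combines these two ideas.

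\medskip\noindent\textbf{Unseen Outcomes}: The last part of the proof of Theorem \ref{thm:kllow} uses Poissonization and moment matching, which come from lower bounds for support-size estimation \cite{VV,WY}.

\section{Conclusions and Prospects}\label{sec:conc}

With input-independent noise, the choice of divergence determines the cost of automatic privatization. The worst-case number of simulations is linear in $d$ for total variation, quadratic for KL, and at least exponential for $\chi^2$.

\medskip\noindent\textbf{Remaining Gaps}: When $K$ grows, Theorems \ref{thm:klup} and \ref{thm:kllow} differ by up to $\log^2d$. The simulation counts in Theorems \ref{thm:tvlow} and \ref{thm:tvup} differ by a factor $O(1/\eps)$, and we do not determine the dependence on $\eps$ instance by instance. Our constants are large, and we make no empirical claim.

\medskip\noindent\textbf{Other Release Rules}: The quadratic lower bound relies on rare outputs. It would be useful to know the corresponding tradeoff when those outputs may be clipped under a budget for bias.

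\begin{thebibliography}{99}
\bibitem{XD} H. Xiao, S. Devadas. PAC Privacy: automatic privacy measurement and control of data processing. CRYPTO 2023. arXiv:2210.03458.
\bibitem{SXD} M. Sridhar, H. Xiao, S. Devadas. PAC-private algorithms. IEEE S\&P 2025.
\bibitem{ZSD} X. Zhu, M. Sridhar, S. Devadas. Private prediction via PAC Privacy. arXiv:2601.14033.
\bibitem{SIMD} I. Battiston, D. Yuan, X. Zhu, P. Boncz. SIMD-PAC-DB: pretty performant PAC Privacy. arXiv:2603.15023.
\bibitem{ZV} T. Zhang, Y. Vorobeychik. Residual-PAC Privacy: automatic privacy control beyond the Gaussian barrier. arXiv:2506.06530.
\bibitem{NT} A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS 2024.
\bibitem{BC} S. Bobkov, G. Chistyakov. On concentration functions of random variables. J. Theoret. Probab., 2015.
\bibitem{GSSV} C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.
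\bibitem{Maronna} R. Maronna. Robust M-estimators of multivariate location and scatter. Ann. Statist., 1976.
\bibitem{OT} E. Ollila, D. Tyler. Regularized M-estimators of scatter matrix. IEEE Trans. Signal Process., 2014.
\bibitem{SH} S. Sra, R. Hosseini. Conic geometric optimization on the manifold of positive definite matrices. SIAM J. Optim., 2015.
\bibitem{CP} M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.
\bibitem{FW} J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. J. Comput. System Sci., 2002.
\bibitem{Bates} S. Bates, A. Angelopoulos, L. Lei, J. Malik, M. Jordan. Distribution-free, risk-controlling prediction sets. J. ACM, 2021.
\bibitem{HMT} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
\bibitem{VV} G. Valiant, P. Valiant. Estimating the unseen. STOC 2011.
\bibitem{WY} Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist., 2019.
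\end{thebibliography}

\appendix

\section{Proofs of Lemmas \ref{lem:matrix}--\ref{lem:valid}}\label{app:found}

\subsection{Proof of Lemma \ref{lem:matrix}}

Let $Q_y$ be the law of $y+B$, and put $\Gamma(P,Q)=\E\,\TV(Q_Y\|Q_{Y'})$. We first show that
\begin{equation}\label{eq:pair}
\Gamma(P,Q)/2\le\Adv_{TV}(P,Q)\le\Gamma(P,Q).
\end{equation}
The right inequality follows from (\ref{eq:fano}) and convexity.

For the left inequality, suppose first that $Q$ has a density $q$. Realize $P$ as the law of $\M(X)$ with $X$ uniform on $[0,1]$, and put $q_z(x)=q(z-\M(x))$. Let $H_z\subset[0,1]$ be the set of measure $1/2$ on which $q_z$ is largest, with ties broken by $x$. There is a number $c_z$ with $q_z\ge c_z$ on $H_z$ and $q_z\le c_z$ off it. Identify guesses with points $z\in\R^d$ by a Borel bijection, and accept the guess $z$ when $X\in H_z$. Then $\beta=1/2$. The adversary who guesses the release gains
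\[
\int\E\big[q_z(X)(\mathbf 1_{H_z}(X)-\tfrac12)\big]dz
=\frac12\int\E|q_z(X)-c_z|\,dz
\ge\frac14\int\E|q_z(X)-q_z(X')|\,dz=\frac{\Gamma(P,Q)}2,
\]
where $X'$ is an independent copy of $X$. For general $Q$, the adversary can add $\mathcal N(0,\tau^2I)$ to the release. Let $\tau\to0$, and apply Fatou's lemma and the lower semicontinuity of total variation. This proves (\ref{eq:pair}).

For $Q=\mathcal N(0,S)$ and $s=\|y-y'\|_S$, we have $\TV(Q_y\|Q_{y'})\le\min\{1,s/\sqrt{2\pi}\}\le2\psi(s)$. This gives (i).

Next, for any $Q$ and any vector $\theta$ with $t=|\langle\theta,y-y'\rangle|>0$, we claim that
\begin{equation}\label{eq:shift}
\TV(Q_y\|Q_{y'})\ge\frac{t}{t+4\E|\langle\theta,B\rangle|}.
\end{equation}
Call the left side $w$. Testing with half-spaces shows that $\langle\theta,B\rangle$ has mass at most $w$ in every half-open interval of length $t$. Let $Z$ be independent and uniform on $[-t/2,t/2]$. Then $\langle\theta,B\rangle+Z$ has density at most $w/t$, so its mean absolute value is at least $t/(4w)$. That mean is also at most $\E|\langle\theta,B\rangle|+t/4$, which proves (\ref{eq:shift}).

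For (ii), set $S=R\,\E[BB^T/\|B\|_2]+(R^2/d)I$, with the integrand zero at $B=0$. Then $\Tr S\le2R^2$, and Cauchy--Schwarz gives $\E|\langle\theta,B\rangle|\le\sqrt{\theta^TS\theta}$. Take $\theta=S^{-1}(y-y')$ and $s=\|y-y'\|_S$ in (\ref{eq:shift}). We obtain $\TV(Q_y\|Q_{y'})\ge s/(s+4)\ge\psi(s)/4$. Hence $L_P(S)\le4\Gamma(P,Q)\le8\Adv_{TV}(P,Q)$. \qed

\subsection{Proof of Lemma \ref{lem:learn}}

\noindent\textbf{Fixed-point equation.} The penalty diverges at infinity and at the boundary of the positive definite cone, so a minimizer exists. Setting the gradient to zero and multiplying by $S$ on both sides gives $S=F(S)$, where
\begin{equation}\label{eq:F}
F(S)^2=\lambda^2I+\sum_iw(\|\zeta_i\|_S)\,\zeta_i\zeta_i^T,\qquad
w(s)=\frac1{2\mu(n+1)\,s(1+s)^2}.
\end{equation}
Here $F(S)\succ0$, and terms with $\zeta_i=0$ are omitted.

\medskip\noindent\textbf{Comparison.} Suppose $S'\succeq aS$ with $0<a\le1$. Then $\|\zeta_i\|_{S'}\le\|\zeta_i\|_S/\sqrt a$. The function $w$ is decreasing and satisfies $w(s/\sqrt a)\ge a^{3/2}w(s)$. So $F(S')^2\succeq a^{3/2}F(S)^2$, and operator monotonicity of the square root yields
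\[
F(S')\succeq a^{3/4}F(S).
\]
We deduce that, for $S,S'\succ0$ and $0<b\le1$,
\begin{equation}\label{eq:compare}
S'=F(S')\ \text{ and }\ F(S)^2\succeq bS^2\quad\Longrightarrow\quad S'\succeq b^2S.
\end{equation}
Indeed, let $a\le1$ be maximal with $S'\succeq aS$. Then $S'=F(S')\succeq a^{3/4}b^{1/2}S$. Maximality gives $a\ge a^{3/4}b^{1/2}$, that is, $a\ge b^2$. The case $b=1$ shows that the fixed point is unique. Hence so is the minimizer.

\medskip\noindent\textbf{Deleting one sample.} Put $\zeta_{n+1}=\zeta$. Let $S_+$ minimize (\ref{eq:objective}) with all $n+1$ samples, keeping the factor $1/(n+1)$. Let $S_{-i}$ and $F_{-i}$ be the minimizer and the map (\ref{eq:F}) with sample $i$ deleted. Define
\[
s_i=\|\zeta_i\|_{S_+},\qquad h_i=w(s_i)\,\zeta_i^TS_+^{-2}\zeta_i,
\]
with $h_i=0$ if $\zeta_i=0$. The fixed-point equation for $S_+$ gives $h_i<1$ and $\sum_ih_i=k-\lambda^2\Tr S_+^{-2}\le k$. It also gives
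\[
F_{-i}(S_+)^2=S_+^2-w(s_i)\zeta_i\zeta_i^T\succeq(1-h_i)S_+^2.
\]
By (\ref{eq:compare}), $S_{-i}\succeq(1-h_i)^2S_+$. Adding a sample only increases $F(S)^2$, so (\ref{eq:compare}) with $b=1$ also gives $S_{-i}\preceq S_+$. Therefore
\[
\psi(\|\zeta_i\|_{S_{-i}})+\mu\Tr S_{-i}
\le\psi\Big(\frac{s_i}{1-h_i}\Big)+\mu\Tr S_+
\le\psi(s_i)+h_i+\mu\Tr S_+.
\]
The last step uses $\psi(s/(1-h))-\psi(s)=sh/((1+s)(1-h+s))\le h$.

Average over $i$. By optimality of $S_+$, the right side is at most the $(n+1)$-sample objective at $S$, plus $k/(n+1)$. By exchangeability, each term on the left has expectation $\E[\psi(\|\zeta\|_{\hat S})+\mu\Tr\hat S]$. Taking expectations completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:valid}}

The second claim is Markov's inequality. The first is immediate if $\bar f(0)\le u$. Otherwise, continuity gives $a_0$ with $\bar f(a_0)=u$. If $\bar f(\hat a)>u$, then $\hat a<a_0$, so the empirical mean at $a_0$ is at most $u/2$. With $n'$ samples, the multiplicative Chernoff bound gives this event probability at most $\exp(-n'u/(8b))\le\gamma$. \qed

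\section{Proof of Theorem \ref{thm:tvlow}}\label{app:tvlow}

Draw a Haar orthogonal matrix $U$ and independent $y_1,\dots,y_m\sim P$. Run the calibrator on $Uy_1,\dots,Uy_m$. Let $V$ be the span of the $y_i$, and let $d'=\dim V^\perp$. For an independent difference $\xi$ from $P$, put
\[
x(\xi)=\sqrt{d'}\,\|\Pi_V^\perp\xi\|_2/R,\qquad G=\E_\xi\,\psi(x(\xi)).
\]
We first bound $G$. Suppose $G>0$. Whenever $x(\xi)>0$, define
\[
\theta(\xi)=\frac{U\Pi_V^\perp\xi}{\|\Pi_V^\perp\xi\|_2},\qquad
\kappa(\xi)=\frac{4\sqrt{d'}}R\,\E_B|\langle\theta(\xi),B\rangle|,
\]
and let $\kappa(\xi)=0$ otherwise. Let $\bar\kappa=\E_\xi[\psi(x)\kappa]/G$. By (\ref{eq:shift}) and Jensen's inequality,
\[
\Gamma(UP,Q)\ge\E_\xi\Big[\frac{x}{x+\kappa};\,x>0\Big]\ge\E_\xi\frac{\psi(x)}{1+\kappa}\ge\frac G{1+\bar\kappa}.
\]

Condition on the $y_i$, on the restriction of $U$ to $V$, and on $Q$. The restriction of $U$ to $V^\perp$ remains a uniformly random isometry onto $(UV)^\perp$. Thus each $\theta(\xi)$ is uniform on the unit sphere of a $d'$-dimensional space, and the conditional mean of $\bar\kappa$ is at most $4|Q|/R$. By Markov's inequality, the event $\{G>0,\ |Q|\le R,\ \bar\kappa>40\}$ has probability at most $0.1$.

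By (\ref{eq:pair}), with probability at least $q-0.1$ the calibrator succeeds and $G\le41\cdot2\eps$. On this event, Lemma \ref{lem:matrix}(ii), rotated back by $U$, supplies $S$ with $\Tr S\le2R^2$ and $L_P(S)\le8\eps$. Let $S_0$ be $\Pi_VS\Pi_V$ viewed as a matrix on $V$. The variational formula for the norm gives $\|\Pi_V\xi\|_{S_0}\le\|\xi\|_S$.

Set $S'=S_0\oplus(R^2/d')I$, omitting the second block if $d'=0$. Then $\Tr S'\le3R^2$ and $\|\xi\|_{S'}\le\|\xi\|_S+x(\xi)$. Since $\psi$ is increasing and subadditive, $L_P(S')\le8\eps+82\eps=90\eps$. \qed

\section{Proofs of Theorem \ref{thm:tvup} and Corollary \ref{cor:linear}}\label{app:tvup}

\subsection{Proof of Theorem \ref{thm:tvup}}

\noindent\textbf{Soundness.} Let $F_R$ be the map (\ref{eq:F}) with the parameters of line 4. For $0<R\le R'$, we have $F_{R'}(S)^2\succeq F_R(S)^2\succeq(R/R')^4F_{R'}(S)^2$. By (\ref{eq:compare}),
\[
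\hat S_{R'}\succeq\hat S_R\succeq(R/R')^8\hat S_{R'}.
\]
Thus $S(R)$ is continuous and non-decreasing for $R>0$. Comparing the objective at $\hat S_R$ with its value at $\lambda I$ gives $\mu\Tr\hat S_R\le1+2\eps_0$, so $S(R)\to0$ as $R\to0$. Also $S(R)\succeq(R^2/d)I$.

Conditionally on lines 2--3, Lemma \ref{lem:valid} therefore applies to $f_R(\xi)=\psi(\|\xi\|_{S(R)})$, with $b=1$ and $u=\eps/2$. With probability at least $1-\gamma$ we have $L_P(S(\hat R))\le\eps/2$, and Lemma \ref{lem:matrix}(i) gives soundness.

\medskip\noindent\textbf{Magnitude.} Fix $V$ and $R>R_V(P,\eps_0)$. Choose $S^*=S_0\oplus\lambda^*I$ with $\Tr S^*\le R^2$ and $L_P(S^*)\le\eps_0$. Apply Lemma \ref{lem:learn} on $V$ with the comparison matrix $S_0+\lambda I$. Its loss is at most $\eps_0$, and its penalty is at most $\mu(R^2+2d\lambda)=3\eps_0$. Since $\dim V/(n+1)\le\eps_0$,
\[
\E\big[\psi(\|\Pi_V\xi\|_{\hat S_R})+\mu\Tr\hat S_R\big]\le5\eps_0.
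\]
If $d'>0$, then $\lambda^*\le R^2/d'$, so $\E\,\psi(\sqrt{d'}\|\Pi_V^\perp\xi\|_2/R)\le L_P(S^*)\le\eps_0$. Consequently $\E L_P(S(R))\le6\eps_0$ and $\E\Tr S(R)\le6R^2$.

Lemma \ref{lem:valid} gives $\Pr(\hat R>R)\le24\eps_0/\eps<0.05$. Markov's inequality gives $\Pr(\Tr S(R)>121R^2)<0.05$. By monotonicity, $|Q|\le11R$ with probability at least $0.9$. Let $R$ decrease to $R_V(P,\eps_0)$. The argument used only $\dim V\le m$, so it also covers $V=\R^d$ with $m=d$. \qed

\subsection{Proof of Corollary \ref{cor:linear}}

Lemma \ref{lem:matrix}(ii) gives $R_{\R^d}(P,\eps/500)\le\sqrt2\,R^*(P,\eps/4000)$. The first claim follows from Theorem \ref{thm:tvup}.

From now on, $\sigma_E$ denotes the uniform law on the unit sphere of a subspace $E$. If $W\subseteq E$ and $\dim W\ge\frac12\dim E$, then
\begin{equation}\label{eq:third}
\Pr_{Y\sim\sigma_E}(\|\Pi_WY\|_2\ge1/2)\ge1/3,
\end{equation}
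because $\|\Pi_WY\|_2^2$ lies in $[0,1]$ and has mean at least $1/2$.

Let $E$ have dimension $k=\lfloor d/(10^7K^4)\rfloor$. Put $p=600\eps$ and $P=(1-p)\delta_0+p\sigma_E$. By (\ref{eq:pair}), the noise $\mathcal N(0,(600K)^2\Pi_E)$ has advantage at most $\E\|\xi\|_2/(600K\sqrt{2\pi})\le\eps/K$. Hence the calibrator meets the hypothesis of Theorem \ref{thm:tvlow} with $R=600K^2\sqrt k$ and $q=2/3-1/10$. Since $3R^2<d/8$,
\begin{equation}\label{eq:contra}
\Pr\big(R_{V_m}(P,90\eps)<\sqrt{d/8}\big)>0.4.
\end{equation}

Suppose $m\le k/(8p)$. By Markov's inequality, $V=V_m$ has dimension at most $k/2$ with probability at least $3/4$. For such $V$, (\ref{eq:third}) gives $\Pr(\|\Pi_V^\perp\xi\|_2\ge1/2)\ge2p(1-p)/3\ge p/3$. Any $S=S_0\oplus\lambda I$ with $\Tr S\le d/8$ has $\lambda\le1/4$, and hence $L_P(S)\ge p/6>90\eps$. This contradicts (\ref{eq:contra}). So $m>k/(4800\eps)$. \qed

\section{Proof of Theorem \ref{thm:klup}}\label{app:klup}

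For $S\succ0$, write $\Lambda(S)=\E\,g(\|\xi\|_S^2)$.

\medskip\noindent\textbf{An information bound.} We claim that $B\sim\mathcal N(0,S)$ satisfies
\begin{equation}\label{eq:info}
\MI(Y;Y+B)\le3\Lambda(S)+e^{-d}/2.
\end{equation}
Choose $y_0$ such that $t=\|Y-y_0\|_S^2$ has $\E g(t)\le\Lambda(S)$, and put $J=\lfloor\log(1+t/d)\rfloor$. The capacity formula for the $d$-dimensional Gaussian channel gives
\[
\MI(Y;Y+B\mid J=j)\le\frac d2\log\Big(1+\frac{\E[t\mid J=j]}d\Big).
\]
For $j\ge1$, this is at most $d(j+1)/2\le dj\le\E[g(t)\mid J=j]$. For $j=0$, it is at most $\E[t/2\mid J=0]$, and $t/2\le g(t)$ when $t/d\le e-1$. Thus $\MI(Y;Y+B\mid J)\le\Lambda(S)$.

Bounding the entropy of $J$ by its cross-entropy with the geometric law of ratio $e^{-2d}$ gives
\[
\mathcal H(J)\le2d\,\E J-\log(1-e^{-2d})\le2\Lambda(S)+e^{-d}/2.
\]
Since $\MI(Y;Y+B)\le\mathcal H(J)+\MI(Y;Y+B\mid J)$, this proves (\ref{eq:info}).

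\medskip\noindent\textbf{Soundness.} We have $\|\xi\|_2\le2r$ and $S(a)\succeq(\eta^2r^2/d)I$. So Lemma \ref{lem:valid} applies with $b=d\log(1+4/\eta^2)$ and $u=v/6$. With probability at least $1-\gamma$, $\Lambda(S(\hat a))\le v/6$. The right side of (\ref{eq:info}) is then at most $v$.

\medskip\noindent\textbf{A leave-one-out bound.} We claim that, for fixed $a>0$,
\begin{equation}\label{eq:loo}
\E\,\Lambda(S(a))\le\frac{2T(P)}{a\sqrt n}.
\end{equation}
Let $\xi$ be a new difference. Put $A_+=A+\xi\xi^T$ and $\nu=\xi^TA_+^{-1/2}\xi$, with the inverse taken on the range of $A_+$. By exchangeability and concavity of $\Tr(\cdot)^{1/2}$,
\[
\E\nu=\frac{\E\Tr A_+^{1/2}}{n+1}\le\frac{\sqrt2\,T(P)}{\sqrt{n+1}}.
\]
It remains to show that $g(\|\xi\|_{S(a)}^2)\le\sqrt2\,\nu/a$. We may assume $\xi\ne0$, so that $\nu>0$.

Since $A_++\nu^2I\succeq2\nu A_+^{1/2}$, we have $\xi^T(A_++\nu^2I)^{-1}\xi\le1/2$. Equivalently, $\xi\xi^T\preceq(A_++\nu^2I)/2$. It follows that $A+\nu^2I\succeq A_+/2$, and so
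\[
A^{1/2}+\nu I\succeq(A+\nu^2I)^{1/2}\succeq A_+^{1/2}/\sqrt2.
\]
As $S(a)\succeq\min\{a,da^2/\nu\}(A^{1/2}+\nu I)$, we obtain
\[
\|\xi\|_{S(a)}^2\le\sqrt2\max\Big\{\frac\nu a,\frac{\nu^2}{da^2}\Big\}.
\]
Now $g(t)\le\min\{t,\sqrt{dt}\}$ gives the required bound in both cases. This proves (\ref{eq:loo}).

\medskip\noindent\textbf{Magnitude.} Write $T=T(P)$. If $T=0$, then $\hat a=0$ and $|Q|\le\eta r$. Otherwise take $a=500T/(v\sqrt n)$. By (\ref{eq:loo}) and Lemma \ref{lem:valid}, $\Pr(\hat a>a)\le12/250<0.05$. By Markov's inequality, $\Tr A^{1/2}\le20\sqrt{2n}\,T$ with probability at least $0.95$. When this holds and $\hat a\le a$,
\[
\Tr S(\hat a)\le10^4\sqrt2\,\frac{T^2}v+\frac{500^2d^2T^2}{nv^2}+\eta^2r^2.
\]
Taking square roots completes the proof. \qed

\section{Proofs of Theorems \ref{thm:kllow} and \ref{thm:chi}}\label{app:kllow}

By scaling, take $r=1$. Write $\sigma=\sigma_{\R^d}$.

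\subsection{A Reconstruction Attack}

\begin{Lem}\label{lem:attack}
Let $P=(1-p)P_0+p\sigma_E$, where $P_0$ is arbitrary and $p>0$. Let $W\subseteq E$ have dimension $k'\ge\max\{6,\frac12\dim E\}$. If $\E\|\Pi_WB\|_2\le\tau/8$ for some $0<\tau\le1/2$, then
\[
\Adv_{KL}(P,Q)\ge\frac{pk'}{10}\log\frac1\tau,\qquad
\Adv_{\chi^2}(P,Q)\ge\frac{p\,\tau^{1-k'}}{32}.
\]
\end{Lem}

\begin{proof}
Let $X$ consist of $Y$ and the label of its mixture component. Accept a guess $\tilde y$ if $Y$ came from $\sigma_E$, and $\Pi_W\tilde y$ and $\Pi_WY$ are nonzero and make an angle of at most $\arcsin\tau$.

Under $\sigma_E$, the direction of $\Pi_WY$ is uniform in $W$. The area of a cap of this angle is proportional to
\[
\int_0^\tau\frac{x^{k'-2}}{\sqrt{1-x^2}}\,dx\le\tau^{k'-1}\int_0^1\frac{x^{k'-2}}{\sqrt{1-x^2}}\,dx,
\]
and the last integral corresponds to a hemisphere. Hence $\beta\le p\tau^{k'-1}/2$.

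The adversary guesses $Y+B$. It succeeds whenever $Y$ came from $\sigma_E$, $\|\Pi_WY\|_2\ge1/2$ and $\|\Pi_WB\|_2\le\tau/2$. By (\ref{eq:third}), Markov's inequality and independence, $\alpha\ge p\cdot\frac13\cdot\frac34=p/4$. The binary KL divergence is at least
\[
\alpha\Big(\log\frac\alpha\beta-1\Big)\ge\frac p4\Big((k'-1)\log\frac1\tau-\log2-1\Big)\ge\frac{pk'}{10}\log\frac1\tau,
\]
where the last step uses $k'\ge6$ and $\tau\le1/2$. The binary $\chi^2$ divergence is at least $(\alpha-\beta)^2/\beta\ge(p/8)^2/\beta$, which gives the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kllow}}

We prove three lower bounds on $m$. Their maximum gives the theorem.

\medskip\noindent\textbf{Part 1: $m=\Omega(d\log(1/\eta)\log(1/\gamma)/v)$.}
On the point mass $\delta_0$, the calibrator returns $|Q|\le\eta$ with probability at least $2/3$. Put $\tau=8\eta$ and $p=11v/(d\log(1/\tau))$, which is at most $1/2$ for large $d$. Let $P=(1-p)\delta_0+p\sigma$. By Lemma \ref{lem:attack}, every $Q$ with $|Q|\le\eta$ has $\Adv_{KL}(P,Q)>v$.

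All $m$ samples from $P$ are zero with probability $(1-p)^m\ge e^{-2pm}$. Soundness therefore forces $\frac23e^{-2pm}\le\gamma$. Since $\eta\le1/32$ and $\gamma\le1/10$, the claimed bound follows. In particular, $m=\Omega(d/v)$.

\medskip\noindent\textbf{Part 2: $m=\Omega(d^2/(K^4v))$.}
Let $k=\lfloor d/(1120K)^2\rfloor$. If $k<40$, then $d^2/K^4=O(1)$ and Part 1 suffices. Otherwise put $p=40v/k\le1$. For a uniformly random $k$-dimensional subspace $E$, let
\[
P_E=(1-p)\delta_0+p\sigma_E.
\]
Its covariance is $(p/k)\Pi_E$, so $T(P_E)=\sqrt{40v}$. Thus $|Q|\le7K$ with probability at least $2/3$.

Suppose $m\le k/(20p)$. Let $V$ be the span of the samples, let $j=\dim V$, and put $W=E\cap V^\perp$. By Markov's inequality, $j\le k/2$ with probability at least $0.9$. Given the samples and $Q$, rotation invariance makes $W$ a uniformly random $(k-j)$-dimensional subspace of $V^\perp$. Hence
\[
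\E_W\E_B\|\Pi_WB\|_2\le|Q|\sqrt{\frac{k-j}{d-j}}\le|Q|\sqrt{\frac kd}.
\]
When $|Q|\le7K$, this is at most $1/160$. So the event $\{|Q|\le7K,\ \E_B\|\Pi_WB\|_2>1/16\}$ has probability at most $0.1$.

With probability at least $2/3-0.2>\gamma$, Lemma \ref{lem:attack} therefore applies with $\tau=1/2$ and $k'\ge k/2$. It gives $\Adv_{KL}(P_E,Q)\ge2v\log2>v$. Soundness then fails for some fixed $E$. We conclude that $m>k/(20p)=k^2/(800v)$.

\medskip\noindent\textbf{Part 3: $m=\Omega(d^2/(K^2v\log^2d))$.}
A calibrator may ignore samples, and by Part 1, raising $m$ to $\lceil d/v\rceil$ changes it by at most a constant factor. We may thus assume $d/v\le m\le d^2/v$. We construct two random distributions that $m$ samples cannot tell apart. One requires large noise and the other has small $T$.

\emph{Construction.} Put $u=45mv/d\le45d$ and $N=\lceil3\log_2d\rceil$. For $0\le l\le N$, let
\[
x_l=\frac N{11}\sin^2\frac{\pi l}{2N},
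\]
and let $c_0=c_N=1$ and $c_l=2$ otherwise. Every polynomial $\phi$ of degree less than $N$ satisfies
\begin{equation}\label{eq:moments}
\sum_{l=0}^N(-1)^lc_l\,\phi(x_l)=0.
\end{equation}
Indeed, $\phi(x_l)$ is a combination of $\cos(i\pi l/N)$ for $0\le i<N$, and each of these is orthogonal to $(-1)^l$ over $l=0,\dots,2N-1$.

For each $l\ge1$ independently, draw a $\mathrm{Poisson}(uc_l/x_l)$ number of independent points from $\sigma$, and let the measure $\omega_l$ put mass $x_l$ on each. Set $\omega_0=u\sigma$, and define
\[
\omega_{\rm even}=2m\delta_0+\sum_{l\text{ even}}\omega_l,\qquad
\omega_{\rm odd}=2m\delta_0+\sum_{l\text{ odd}}\omega_l.
\]
Let $P_{\rm even},P_{\rm odd}\in\mathcal P_1$ be their normalizations. Probabilities below include the randomness of this construction.

\emph{Indistinguishability.} Consider a Poisson sample whose intensity is one of these two measures. The origin appears $\mathrm{Poisson}(2m)$ times. By Poisson thinning, the numbers of sphere points seen exactly $j$ times, for $j\ge1$, are independent Poisson variables with means
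\[
u\sum_{l\text{ of the given parity}}c_l\,\phi_j(x_l),\qquad\phi_j(x)=\frac{e^{-x}x^{j-1}}{j!}.
\]
Given these numbers, the locations are i.i.d.\ from $\sigma$ in both cases. The total variation between the two samples is thus at most the sum over $j$ of the absolute differences of the means.

Expand each $\phi_j$ in powers of $x$. Terms of degree less than $N$ cancel by (\ref{eq:moments}). The absolute coefficients of $x^s$, summed over $j$, total at most $2^s/s!$. Since $\sum_lc_l=2N$, $x_l\le N/11$ and $s!\ge(s/e)^s$, the total variation is at most
\[
2uN\sum_{s\ge N}\frac{(2N/11)^s}{s!}\le2uN\sum_{s\ge N}2^{-s}=4uN2^{-N}\le0.05
\]
for large $d$. Each Poisson sample has at least $m$ points except with probability $2/m$, by Chebyshev's inequality. On that event, its first $m$ points in random order are i.i.d.\ from the normalized measure. For large $d$, the calibrator's two views therefore differ by at most $0.1$ in total variation.

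\emph{The even distribution needs large noise.} The expected mass of $\omega_{\rm even}$ off the origin is at most $2uN$, which is at most $0.05m$ for large $d$. So with probability at least $0.95$ its total mass is at most $3m$. In that case $\sigma$ has weight at least $u/(3m)=15v/d$ in $P_{\rm even}$. By Lemma \ref{lem:attack}, every $Q$ with $|Q|\le1/16$ then has advantage at least $1.5v\log2>v$. Soundness gives $\Pr(|Q|\le1/16)\le0.15$ under $P_{\rm even}$. Hence
\begin{equation}\label{eq:odd}
\Pr(|Q|\le1/16)\le0.25\quad\text{under }P_{\rm odd}.
\end{equation}

\emph{The odd distribution has small $T$.} Let the nonzero atoms of $P_{\rm odd}$ be $\theta_i$, with probabilities $p_i$. The covariance is dominated by $\sum_ip_i\theta_i\theta_i^T$. So $T(P_{\rm odd})$ is at most the nuclear norm of the matrix with columns $\sqrt{p_i}\,\theta_i$, which is at most $\sum_i\sqrt{p_i}$. Using $x_l\ge l^2/(11N)$,
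\[
\E\,T(P_{\rm odd})\le\sum_{l=1}^N\frac{2u}{x_l}\sqrt{\frac{x_l}{2m}}
\le\frac{u\sqrt{22N}\,(1+\log N)}{\sqrt m}
=O\Big(\frac{v\sqrt m\log d}d\Big).
\]
Suppose $m\le c'd^2/(K^2v\log^2d)$ for a small enough absolute constant $c'$. Then $KT(P_{\rm odd})/\sqrt v\le1/32$ with probability at least $0.9$. Since $\eta\le1/32$, the overhead guarantee gives $\Pr(|Q|\le1/16)\ge0.6$ under $P_{\rm odd}$. This contradicts (\ref{eq:odd}). \qed

\subsection{Proof of Theorem \ref{thm:chi}}

Take $p=1/(2m)$ and $P=(1-p)\delta_0+p\sigma$. All samples are zero with probability at least $1/2$. So the calibrator returns $|Q|\le\eta$ on $P$ with probability at least $1/3>\gamma$. By soundness, some such $Q$ has $\Adv_{\chi^2}(P,Q)\le v$. Lemma \ref{lem:attack} with $\tau=8\eta$ gives $v\ge(8\eta)^{1-d}/(64m)$. \qed

\end{document}
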